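\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem{Definition}{{\bf Definition}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Quasi-Regular Cases\\ without Resolution of Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes errors of a singular learning machine are governed by its real
log canonical threshold and its singular fluctuation. Yamada and Watanabe
showed that both are $g/2$ in a quasi-regular case, where the
Kullback-Leibler distance is comparable to the sum of the squares of $g$
products of distinct parameters. Their proof rests on the general theory
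of singular models, hence on resolution of singularities, and on an
asymptotic expansion of delta functions. In this paper, we obtain both
invariants directly from their definitions. One change of variables with
constant Jacobian reduces all the integrals to dominated convergence, and
the randomness of the sample is controlled by the norm of one vector in a
Hilbert space. Neither the general theory nor a central limit theorem is
needed.
\end{abstract}

\section{Introduction}

In neural networks, mixtures, and other models with hidden structure, many
parameters represent the same distribution, and the posterior distribution
need not be asymptotically normal. Watanabe \cite{Cambridge,States} proved
that the Bayes generalization and training errors of such singular models
satisfy
\begin{equation}\label{eq:errors}
n\EE[G_n]\to\frac{\lambda-\nu}{\beta}+\nu,\qquad
n\EE[T_n]\to\frac{\lambda-\nu}{\beta}-\nu .
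\end{equation}
Here $n$ is the sample size, $\beta$ the inverse temperature, $\lambda$
the real log canonical threshold, and $\nu$ the singular fluctuation.

Yamada and Watanabe \cite{YW} introduced the quasi-regular cases and showed
that $\lambda=\nu=g/2$ for them. Theirs is the only proof of the full
theorem that we know. It finds $\lambda$ from a sum rule for thresholds.
It then evaluates the posterior mean of the empirical loss by means of a
localization lemma, weak convergence of an empirical process, and an
inverse Mellin transform of delta functions. Finally it recovers $\nu$
from a general formula of \cite{Cambridge}, whose proof uses resolution of
singularities.

Parts of the problem have since been treated more directly. Bhattacharya,
Pati, and Plummer \cite{BPP} analyzed the marginal likelihood for a single
monomial by taking logarithms of the parameters and conditioning on their
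sum. Kariya \cite{Kariya} computed the singular fluctuation, together with
a logarithmic correction, for particular mixture and product models with
one product and $\beta=1$.

In this paper, we give a short proof of the whole theorem, for every
$\beta$ and every compact parameter set. The $g$ products, multiplied by
$\sqrt n$, have an asymptotically normal posterior distribution. Its mean
is random but its covariance is not, and the definition of $\nu$ involves
only the covariance. Hence the limit law of the empirical process is never
required, and a bound on its size is enough.

\section{Framework of Bayes Learning}

This section fixes the notation and the assumptions.

\subsection{Model and Posterior Distribution}

Let $X,X_1,X_2,\ldots$ be independent samples from a density $q(x)$ on
$\RR^N$. Let $p(x|w)$, $w\in W\subset\RR^d$, be a model with prior density
$\varphi(w)$. As usual, $q$ and all $p(\cdot|w)$ are positive on the same
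set, over which $x$ ranges. Put
\[
f(x,w)=\log\frac{q(x)}{p(x|w)},\quad K(w)=\EE[f(X,w)],\quad
K_n(w)=\frac1n\sum_{i=1}^n f(X_i,w).
\]
For a fixed $0<\beta<\infty$, the posterior density is proportional to
$e^{-\beta nK_n(w)}\varphi(w)$. Its mean, variance, and covariance are
written $\EE_w$, $\Var_w$, and $\Cov_w$. The errors $G_n$ and $T_n$ are the
averages of $\log(q(x)/\EE_w[p(x|w)])$ over $q$ and over
$X_1,\ldots,X_n$, respectively.

We assume the following throughout.
\begin{itemize}
\item[(A1)] $W$ is compact and $\varphi$ is continuous on $W$.
\item[(A2)] The functions $f(x,\cdot)$ extend holomorphically, and
measurably in $x$, to a bounded open set $W^*\subset\CC^d$ containing $W$.
The function $M(x)=\sup_{w\in W^*}|f(x,w)|$ satisfies $\EE[M(X)^4]<\infty$.
\item[(A3)] For some $\epsilon>0$, the function
$Q(x)=\sup_{K(w)\le\epsilon}p(x|w)$ satisfies $\int M(x)^2Q(x)dx<\infty$.
\end{itemize}
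{\bf Remark.} These are the standing conditions (A.1)--(A.3) of
\cite{States} in a weakened form. That paper requires in addition a sixth
moment, a smooth prior, and a set $W$ defined by analytic inequalities. It
formulates analyticity for the map $w\mapsto f(\cdot,w)\in L^6(q)$, and
summing the power series of this map pointwise gives the version in (A2).
The paper \cite{YW} does not list the conditions, but inherits them with
the definition of $\nu$ and the general results that it quotes.

\subsection{Two Birational Invariants}

\begin{Definition}
Let $\zeta(z)=\int_W K(w)^z\varphi(w)dw$. The largest pole of its
meromorphic continuation is written $-\lambda$, and the order of this pole
is written $m$. We call $\lambda$ the real log canonical threshold and $m$
the multiplicity.
\end{Definition}

\begin{Definition}
The functional variance and the singular fluctuation are
\[
V_n=\sum_{i=1}^n\Var_w[\log p(X_i|w)],\qquad
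\nu=\frac\beta2\lim_{n\to\infty}\EE[V_n].
\]
\end{Definition}

The continuation of $\zeta$ is presupposed by Definition 1, and exists
under the conditions of \cite{States}. We locate the first singularity and
find its order without using it. The existence of the limit in
Definition 2 will be part of what we prove.

\section{Main Results}

\begin{Definition}{\bf (Quasi-Regular Case \cite{YW})}
Suppose that the origin is an interior point of $W$. Divide
$\{1,\ldots,d\}$ into nonempty blocks $A_1,\ldots,A_g$, and define
$u=u(w)\in\RR^g$ by $u_j=\prod_{k\in A_j}w_k$. The pair $(q,p)$ is
quasi-regular if, for some $c_1,c_2>0$,
\begin{equation}\label{eq:qr}
c_1|u|^2\le K(w)\le c_2|u|^2\qquad(w\in W).
\end{equation}
\end{Definition}

\noindent
{\bf Example.} Following Example 1 of \cite{YW}, consider the regression of
$y$ on $ax^2+b\tanh(cx)$ with standard normal noise and true parameter $0$.
Take $x$ uniform on $[-1,1]$ and $W=[-1,1]^3$. Then
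$2K=a^2/5+b^2\EE[\tanh^2(cx)]$, so eq.(\ref{eq:qr}) holds with $u=(a,bc)$
and $g=2$.

\begin{Theorem}{\bf (Main Theorem)}
In a quasi-regular case with $\varphi>0$ on $W$, for every
$0<\beta<\infty$,
\[
\lambda=\nu=\frac g2,\qquad m=d-g+1 .
\]
Moreover, $\EE[\,|V_n-g/\beta|\,]\to0$.
\end{Theorem}

The displayed equalities are Theorem 3 of \cite{YW}. Substituting them in
eq.(\ref{eq:errors}) gives the symmetry of the two errors, as in that
paper. This is our only use of eq.(\ref{eq:errors}).

\begin{Corollary}
If the conditions of \cite{States} also hold, then $n\EE[G_n]\to g/2$ and
$n\EE[T_n]\to-g/2$.
\end{Corollary}

\section{Proofs}

We write
\[
t=\sqrt n\,u(w),\qquad a_n=\frac{n^{g/2}}{(\log n)^{d-g}} .
\]
The phrase ``as $w\to0$ with $t$ fixed'' means that $n\to\infty$ and that
$w$ runs through any sequence $w^{(n)}\to0$ for which $\sqrt n\,u(w^{(n)})$
equals a given $t\in\RR^g$. The letter $C$ denotes constants which may
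change from line to line. They never depend on $n$, $w$, $x$, or the
sample.

The first lemma evaluates every integral that we shall meet.

\begin{Lemma}\label{L:int}
There is a constant $c_3>0$ with the following property. Let $n\to\infty$
along any sequence of real numbers. Let $\Phi_n$ be measurable functions on
$W$ such that $|\Phi_n(w)|\le Ce^{-c|t|^2}$ for some $c>0$, and
$\Phi_n(w)\to\Phi(t)$ as $w\to0$ with $t$ fixed. Then
\[
a_n\int_W\Phi_n(w)\varphi(w)dw\to c_3\int_{\RR^g}\Phi(t)dt .
\]
\end{Lemma}
(Proof) Put $\tau=\sqrt n$ and assume $\tau\ge e$. Choose one index $k_j$
in each block $A_j$, and write the other $d-g$ coordinates as
$w_k=\pm\tau^{-s_k}$. For each choice of these signs,
$(t,s)\in\RR^g\times\RR^{d-g}$ is a system of coordinates, in which
\[
w_{k_j}=\pm t_j\tau^{\sigma_j-1},\qquad
\sigma_j=\sum_{k\in A_j\setminus\{k_j\}}s_k .
\]
The Jacobian matrix is triangular, and the powers $\tau^{s_k}$ cancel in
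its determinant:
\[
dw=\tau^{-g}(\log\tau)^{d-g}\,dt\,ds=\frac{dt\,ds}{2^{d-g}a_n}.
\]
Thus $a_n\int_W\Phi_n\varphi\,dw$ is the average, over the $2^{d-g}$ choices
of signs, of
\begin{equation}\label{eq:ts}
\iint 1_W(w)\Phi_n(w)\varphi(w)\,dt\,ds .
\end{equation}

Let $S=\{s:\mbox{all }s_k>0,\mbox{ all }\sigma_j<1\}$. This is a product of
simplices, and has volume $1$ by convention if $d=g$. Fix $(t,s)$ with all
$t_j\ne0$. If $s\in S$, then $w\to0$. If $s$ is outside the closure of $S$,
then $|w|\to\infty$. Hence the integrand tends to $1_S(s)\Phi(t)\varphi(0)$
almost everywhere.

To dominate it, take $L\ge1$ with $W\subset[-L,L]^d$. The condition
$w\in W$ forces $s_k\ge-\log L$ and $\sigma_j\le1+|\log(L/|t_j|)|$. These
inequalities do not involve $n$, and they confine $s$ to a set of volume at
most $C\prod_j(1+|\log|t_j||)^d$. This is integrable against
$e^{-c|t|^2}dt$. Dominated convergence in eq.(\ref{eq:ts}) gives the lemma
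with $c_3=\varphi(0)\operatorname{vol}(S)$. (Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem: $\lambda$ and $m$)}
By Lemma \ref{L:int}, for every $c>0$,
\begin{equation}\label{eq:gauss}
a_n\int_We^{-c|t|^2}\varphi(w)dw\to c_3(\pi/c)^{g/2}.
\end{equation}
By eq.(\ref{eq:qr}), the function $Z(n)=\int_We^{-nK}\varphi\,dw\le1$
therefore lies between two positive multiples of $1/a_n$ for all large real
$n$. For $0<y<g/2$,
\[
\Gamma(y)\zeta(-y)=\int_0^\infty n^{y-1}Z(n)dn,\qquad
\int_1^\infty\frac{n^{y-1}}{a_n}dn=\frac{(d-g)!}{(g/2-y)^{d-g+1}},
\]
where the first equality is Tonelli's theorem. So the integral defining
$\zeta(z)$ converges and is holomorphic for $\operatorname{Re}z>-g/2$, and
it has exact order $(z+g/2)^{-(d-g+1)}$ as $z\downarrow-g/2$. Hence
$\lambda=g/2$ and $m=d-g+1$. (Q.E.D.)

\vskip3mm
We turn to $\nu$. Let $H$ be the separable Hilbert space of square
integrable holomorphic functions on $W^*$, with norm $\|\cdot\|$.
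Convergence in $H$ implies locally uniform convergence, so values and Taylor
coefficients are continuous functionals. For $h\in H$, let $Dh\in\CC^g$
consist of the coefficients of the monomials $u_1,\ldots,u_g$ in the Taylor
series of $h$ at $0$. It is real if $h$ is real on $W$. Put
\[
B=\{h\in H:\ |h(w)|\le C_h|u|\mbox{ on }W\mbox{ for some constant }C_h\}.
\]

We use one textbook fact on power series, Cartan's closure theorem
(\cite[Chapter II, Section D]{GR}, \cite[Section 6.3]{Hormander}).
{\it Let $J$ be an ideal in the ring of holomorphic germs at $a\in\CC^d$.
If holomorphic functions on a fixed neighborhood of $a$ have germs in $J$
and converge locally uniformly, then the germ of their limit is in $J$.}
Section 5.1 shows how to avoid even this when $W$ is convex.

\begin{Lemma}\label{L:div}
The subspace $B$ is closed in $H$. For all $h\in B$ and $w\in W$,
\begin{equation}\label{eq:div}
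|h(w)-u\cdot Dh|\le C\|h\|\,|w|\,|u|,\qquad |h(w)|\le C\|h\|\,|u| .
\end{equation}
\end{Lemma}
(Proof) For $a\in W$, the germs which are $O(|u|)$ on $W$ near $a$ form an
ideal. Since $W$ is compact, $h\in B$ if and only if its germ at every
$a\in W$ lies in the corresponding ideal. So $B$ is closed.

Let $h\in B$, and consider a monomial divisible by none of the $u_j$. Choose
in each block a variable absent from the monomial, and set these variables
to zero. On the resulting subspace of $\RR^d$ we have $u=0$, so $h$ vanishes
there near $0$. The coefficient of the monomial in $h$ is therefore zero.
It follows that $h-u\cdot Dh=\sum_ju_jr_j(w)$ near $0$, where the $r_j$ are
convergent power series without constant term. Thus
\[
\frac{h(w)-u\cdot Dh}{|w|\,|u|}\qquad(w\in W,\ u\ne0)
\]
is bounded near $0$. It is bounded away from $0$ too, since $h\in B$. These
quotients, indexed by $w$, are continuous linear functionals on the Banach
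space $B$. The uniform boundedness principle gives the first inequality,
and the second follows from it. (Q.E.D.)

\vskip3mm
The next lemma shows that eq.(\ref{eq:div}) applies to the model.

\begin{Lemma}\label{L:model}
Almost surely $f(X,\cdot)\in B$. Put $e(x)=Df(x,\cdot)$ and
$I=\EE[e(X)e(X)^T]$. Then $nK(w)\to\frac12\,t\cdot It$ as $w\to0$ with $t$
fixed, and $I$ is positive definite.
\end{Lemma}
(Proof) Let $F(y)=e^{-y}-1+y$. Since $\EE[e^{-f(X,w)}]=1$, we have
$K(w)=\EE[F(f(X,w))]$. The function $F$ is positive for $y\ne0$, is
asymptotic to $y^2/2$ at $0$, and grows at least linearly at $\pm\infty$.
Hence $|y|\le C(F(y)+F(y)^{1/2})$, and
\[
\EE[\,|f(X,w)|\,]\le C(K(w)+K(w)^{1/2})\le C|u| .
\]
The random vector $Y=f(X,\cdot)\in H$ satisfies $\|Y\|\le CM(X)$, and the
last inequality shows that $\EE[\psi Y]\in B$ for every bounded complex
random variable $\psi$. Given $v\in B^\perp$, choose $|\psi|=1$ with
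$\psi\langle Y,v\rangle=|\langle Y,v\rangle|$. Then
$\EE[\,|\langle Y,v\rangle|\,]=\langle\EE[\psi Y],v\rangle=0$. Letting $v$
run through a countable dense subset of $B^\perp$ gives $Y\in B$ almost
surely.

By Lemma \ref{L:div}, for almost every $x$ and all $w\in W$,
\begin{equation}\label{eq:f}
|\sqrt nf(x,w)-t\cdot e(x)|\le CM(x)|w||t|,\quad
|\sqrt nf(x,w)|\le CM(x)|t| .
\end{equation}
As $w\to0$ with $t$ fixed, it follows that
$nF(f(x,w))\to\frac12(t\cdot e(x))^2$. Taylor's formula gives
$F(y)\le\frac12y^2\max(1,e^{-y})$, so once $K(w)\le\epsilon$,
\[
q(x)\,nF(f(x,w))\le\tfrac12nf(x,w)^2\max\{p(x|0),p(x|w)\}
\le C|t|^2M(x)^2Q(x).
\]
By (A3) and dominated convergence, $nK(w)\to\frac12t\cdot It$. Every $t$
admits such a sequence: take $|w_k|=|t_j/\sqrt n|^{1/|A_j|}$ for $k\in A_j$,
with suitable signs. Thus eq.(\ref{eq:qr}) gives
$\frac12t\cdot It\ge c_1|t|^2$. (Q.E.D.)

\vskip3mm
The last lemma involves no randomness. For $h\in B$ which is real on $W$,
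let $\EE^h$ and $\Cov^h$ refer to the probability density proportional to
$\rho_n^h\varphi$, where
\[
\rho_n^h(w)=\exp\bigl(-\beta nK(w)+\beta\sqrt n\,h(w)\bigr).
\]

\begin{Lemma}\label{L:post}
(1) As $n\to\infty$, uniformly for $h$ in any bounded set,
\[
\Cov^h[t]\to(\beta I)^{-1},\qquad \EE^h[\,|w|^2|t|^2]\to0 .
\]
(2) For all $n\ge1$ and all $h$, $\EE^h[\,|t|^2]\le C(1+\|h\|^2)$.
\end{Lemma}
(Proof) (1) It suffices to treat an arbitrary bounded sequence $h_n$. Passing
to subsequences, we may assume that $Dh_n\to b\in\RR^g$. By Lemmas
\ref{L:div} and \ref{L:model}, we have
$\rho_n^{h_n}\le\exp(-\beta c_1|t|^2+C|t|)$, and
\[
\rho_n^{h_n}(w)\to\exp\bigl(-\tfrac\beta2\,t\cdot It+\beta\,b\cdot t\bigr)
\]
as $w\to0$ with $t$ fixed. Whatever $b$ is, the limit is proportional to a
normal density with covariance $(\beta I)^{-1}$. Apply Lemma \ref{L:int} to
$\rho_n^{h_n}$ multiplied by $1$, $t_i$, $t_it_j$, and $|w|^2|t|^2$, and take
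ratios. In the last case $\Phi=0$.

(2) Put $\delta=\beta c_1/3$. By Lemma \ref{L:div},
$\beta\sqrt n|h(w)|\le\delta|t|^2+C\|h\|^2$. Jensen's inequality and
eq.(\ref{eq:qr}) give
\[
\exp\bigl(\delta\,\EE^h[\,|t|^2]\bigr)\le\EE^h[e^{\delta|t|^2}]\le
e^{2C\|h\|^2}\,
\frac{\int_We^{-\delta|t|^2}\varphi\,dw}
{\int_We^{-(\beta c_2+\delta)|t|^2}\varphi\,dw}.
\]
The ratio is bounded in $n$ by eq.(\ref{eq:gauss}). Take logarithms.
(Q.E.D.)

\vskip3mm\noindent
{\bf (Proof of Main Theorem: $\nu$)}
The posterior distribution is that of Lemma \ref{L:post} with
\[
h=\xi_n=\sqrt n(K-K_n)=\frac1{\sqrt n}\sum_{i=1}^n\{K-f(X_i,\cdot)\}.
\]
The summands are independent and centered, and lie in $B$ by Lemma
\ref{L:model}. In the expansion of $\|\xi_n\|^4$, a term has mean zero if
some index occurs exactly once. At most $3n^2$ terms remain, so
\begin{equation}\label{eq:xi}
\EE[\,\|\xi_n\|^4]\le3\,\EE[\,\|K-f(X,\cdot)\|^4]<\infty .
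\end{equation}
In particular $\|\xi_n\|$ is bounded in probability. By Lemma
\ref{L:post}(1), $\Cov_w[t]\to(\beta I)^{-1}$ and
$\EE_w[\,|w|^2|t|^2]\to0$ in probability. Also, since $|e(x)|\le CM(x)$, the
law of large numbers in $L^2$ gives
\[
I_n=\frac1n\sum_{i=1}^ne(X_i)e(X_i)^T\to I,\qquad
\mu_n=\frac1n\sum_{i=1}^nM(X_i)^2\to\mu=\EE[M(X)^2].
\]

By definition, $V_n=\frac1n\sum_i\Var_w[\sqrt nf(X_i,w)]$. If each
$\sqrt nf(X_i,w)$ is replaced by $t\cdot e(X_i)$, this expression becomes
$\tr(I_n\Cov_w[t])$. Its square root is a seminorm of the $n$ functions of
$w$, so eq.(\ref{eq:f}) gives
\[
\Bigl|\sqrt{V_n}-\sqrt{\tr(I_n\Cov_w[t])}\Bigr|^2
\le C\mu_n\,\EE_w[\,|w|^2|t|^2].
\]
Therefore $V_n\to\tr(I(\beta I)^{-1})=g/\beta$ in probability.

It remains to take expectations. By eq.(\ref{eq:f}) and Lemma
\ref{L:post}(2),
\[
0\le V_n\le C\mu_n\EE_w[\,|t|^2]\le C\mu_nR_n,\qquad R_n=1+\|\xi_n\|^2 .
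\]
By eq.(\ref{eq:xi}), $\mu R_n$ is bounded in $L^2$, and
$(\mu_n-\mu)R_n\to0$ in $L^1$ by the Cauchy-Schwarz inequality. Hence $V_n$
is uniformly integrable. Thus $V_n\to g/\beta$ in $L^1$, and $\nu=g/2$.
(Q.E.D.)

\section{Discussion}

We first compare the proof with earlier arguments, and then note a
consequence for computation.

\subsection{Theoretical point of view}

The normal limit in the variable $t$, the matrix $I$, and the use of the
function $F$ are taken from \cite{YW}. The coordinates in Lemma \ref{L:int}
are a signed version, for several blocks, of the logarithmic variables of
\cite{BPP}. Rescaled logarithms also produce Lebesgue measure on simplices
in the work of Boucksom and Jonsson \cite{BJ} on degenerating volume forms.
Bounding posterior moments by a norm of the empirical process is an idea of
\cite{Cambridge,States}, where it is carried out after resolution of
singularities. Table 1 shows what takes the place of each step of \cite{YW}.

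\begin{table}[tb]
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Step & Proof in \cite{YW} & This paper\\
\hline
Integrals & inverse Mellin transform & change of variables\\
$\lambda$ and $m$ & Remark 7.2 of \cite{Cambridge} & same change of variables\\
Localization & Lemma 6.3 of \cite{Cambridge} & not needed\\
Randomness & limiting gaussian process & eqs.(\ref{eq:div}) and (\ref{eq:xi})\\
$\nu$ & eq.(6.4) of \cite{Cambridge} & definition of $V_n$\\
\hline
\end{tabular}
\end{center}
\caption{Comparison of the two proofs}
\end{table}

One difference concerns more than length. Lemma 2 of \cite{YW} writes
$f(x,w)$ as a function of $x$ and $u$, which is not possible in general. In
the Example, the parameters $(0,b,c)$ and $(0,2b,c/2)$ have the same $u$ but
different regression functions when $bc\ne0$. The error term in
eq.(\ref{eq:f}) allows for this dependence on $w$. It does not affect the
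limit, because the posterior distribution concentrates at the single point
$w=0$ of the set $\{u=0\}$.

Cartan's theorem served only to show that $B$ is closed for a set $W$ of
arbitrary shape. If $W$ is convex, or star-shaped about $0$, then $B$
consists of the functions in $H$ which vanish on $W\cap\{u=0\}$, and is
evidently closed. Indeed, let $h$ be such a function and let $a\in W$. A
coordinate subspace of $\{u=0\}$ through $a$ contains the segment from $0$
to $a$. On this subspace $h$ vanishes near $0$, hence near $a$ by analytic
continuation. By the argument of Lemma \ref{L:div}, each term of the Taylor
series of $h$ at $a$ is then divisible by $\prod_{k\in A_j,\,a_k=0}w_k$ for
some $j$. This product is $O(|u_j|)$ near $a$, so $h\in B$.

\subsection{Practical point of view}

Yamada and Watanabe proposed quasi-regular cases as test problems for Markov
chain Monte Carlo methods. Since $V_n$ itself converges to $g/\beta$, such a
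test can in principle use a single large training set. Our proof gives no
rate, and the convergence can be slow: in the models of \cite{Kariya}, the
correction to $\EE[V_n]$ has order $1/\log n$.

\section{Conclusion}

We derived $\lambda=\nu=g/2$ and $m=d-g+1$ for quasi-regular cases from the
definitions of these invariants. A logarithmic change of variables and a
uniform first-order expansion in the products $u_j$ replace the general
theory of singular models. The same argument shows that the functional
variance converges in mean to $g/\beta$.

\end{document}
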